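# The Limits of Oracle Efficiency with Categorical Instrumental Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far oracle efficiency with a categorical instrument can be extended. The model has a binary treatment, no controls, and the exogeneity condition of Wiemann (2023): the structural error is mean independent of the optimal instrument, so individual categories may have direct effects. Let $N$ bound the expected number of observations per category from below, and let $K$ be a known bound on the number of support points of the optimal instrument. For $8\log n\le N=o(\sqrt n)$, an estimator uniformly equivalent to the oracle exists if and only if $K=o(\sqrt N)$. If instead $K/\sqrt N\to\infty$, there are first stages at which the ordinary jackknife is minimax under homoskedasticity-type conditions, with a variance above the oracle's. For $N=o(\log n)$, no estimator converges uniformly at a polynomial rate, even when $K=2$. I also derive the exact minimax variance for a known distribution of the optimal instrument, given the homoskedasticity-type conditions, polynomial growth of $N$, and many more than $N^3\log n$ observations per support point.

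## 1 Introduction

When an instrument has many categories, error in the estimated first stage can affect the second stage to first order. Wiemann (2023) shows that a finite support restriction removes this effect. His categorical instrumental variable estimator (CIV) clusters the categories and is asymptotically equivalent to an oracle that knows the optimal instrument. In the language of examiner designs, the result requires that judges fall into a fixed number of leniency types and that the expected caseload $N$ grows like a power of the sample size $n$. This paper asks how far these two conditions can be weakened, by any estimator.

The answer depends on a feature of his theorem that is easy to overlook. The structural error need only have mean zero given the judge's *type*. Individual judges may affect outcomes directly, provided these effects average out within types. Without direct effects, the jackknife estimator (JIVE) already matches the oracle and finite support has no first-order value (Chao et al., 2012). With direct effects, JIVE has an additional variance term and CIV does not. I work with this weaker exogeneity condition, a binary treatment and no controls, and obtain three results.

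First, the number of types can grow up to the square root of the caseload and no further. For $8\log n\le N=o(\sqrt n)$, oracle equivalence is possible uniformly over first stages with at most $K$ types if and only if $K=o(\sqrt N)$. The estimator that achieves it needs no separation between types and no lower bound on their shares, and it allows $K$ to be over-specified. Once $K/\sqrt N\to\infty$, the entire gain over JIVE can disappear.

Second, polynomial caseloads can be replaced by logarithmic ones and by nothing of smaller order. If $N=o(\log n)$, every estimator has worst-case error at least $n^{-o(1)}$, even with two well-separated types. The oracle remains root-$n$ consistent in this setting.

Third, I derive the efficiency bound that replaces the oracle variance. Suppose the conditional second moments of the structural error and the direct effect are at most $\sigma^2$ and $\omega^2$, and the covariance of treatment and error varies only with type. Let $Z^{(0)}$ be the leniency of a judge and $S$ the number of treated among $N$ of her cases. The minimax variance is

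$$
\min_f\ \frac{\sigma^2\,\mathrm{Var}\big(f(Z^{(0)})\big)+\omega^2N\,\mathrm E\,\mathrm{Var}\big(f(Z^{(0)})\mid S\big)}{\mathrm{Cov}\big(f(Z^{(0)}),Z^{(0)}\big)^2}.
$$

This holds for any known leniency distribution, however its support is spaced, provided $N$ grows polynomially and each type receives many more than $N^3\log n$ cases.

The formula also explains the threshold. Noise in the instrument is correlated across the cases of a judge, so it is amplified by her direct effect. The noise can be removed by making the instrument flat in a window of width of order $N^{-1/2}$ around each type. Flattening is asymptotically free when the $K$ windows have negligible total length, that is, when $K=o(\sqrt N)$. The lower bounds show that no other device does better.

*Related Literature.* The paper connects to three strands of literature. The first studies many invalid instruments. Kolesár et al. (2015) allow direct effects that are uncorrelated with the first stage, and Frandsen et al. (2023) use such an average exclusion restriction in examiner designs. The additional variance term of JIVE in (2) below is known from work on heterogeneous effects (Evdokimov and Kolesár, 2018; see also Yap, 2024). I determine when any estimator can remove it.

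The second strand concerns optimal instruments and efficiency with many instruments (Chamberlain, 1987; Hahn, 2002; Chioda and Jansson, 2009; van der Laan et al., 2025). There, every instrument is valid. Wiemann (2023) brings the finite support restriction of Bonhomme and Manresa (2015) to this problem. For grouped panels, Dzemski and Okui (2021) show that $K$-means can tolerate some misclassification. These finite support results are sufficient conditions for particular estimators with a fixed number of groups. I am not aware of earlier lower bounds in the number of types for the present model.

The third strand supplies tools. The closest antecedent of the variance formula is Zhang (2005), who shows in a fixed mixture model that sums involving latent variables are efficiently estimated by the best conditionally unbiased statistic. Here the experiment changes with $n$, and the latent types must satisfy a growing number of exact constraints. A version of the matrix $T$ in Appendix A.2 appears in Han and Niles-Weed (2024). The proofs adapt the antisymmetry identity of Stein (1986), the inequality of Hammersley (1950) and Chapman and Robbins (1951), the minimax argument of Hodges and Lehmann (1951), and the second moment method (Ingster and Suslina, 2003). The caseload bound uses moment matching, as do Wu and Yang (2019) for support size and Zeng et al. (2024) for discrete confounders.

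*Outline.* Section 2 describes the model and the estimators. Section 3 states the results, Section 4 evaluates them in an example, and Section 5 concludes. All proofs are in Appendix A.

*Notation.* I call categories judges and observations cases. The law of the data and the integers $N$ and $K$ may depend on $n$. An $o_p(1)$ term is uniform over a class if it is $o_p(1)$ along every sequence of laws in the class. I write $\lesssim$ for inequality up to a constant that does not depend on $n$.

## 2 The Model and the Flattened Jackknife Estimator

The data are $n$ i.i.d. draws of $(Y,D,Z)$, where $D\in\{0,1\}$ and $Z$ is categorical. The optimal instrument is $Z^{(0)}\equiv m_0(Z)$ with $m_0(z)\equiv\mathrm E[D\mid Z=z]$. Its law $\mu$ has $K_0$ support points $\alpha_k$, called types, with masses $w_k$. Write $\tilde\alpha_k\equiv\alpha_k-\mathrm EZ^{(0)}$ and $V\equiv D-Z^{(0)}$. Fix constants $0<\omega<\sigma$ and $B\ge\max\{\sigma^2,20\}$.

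**Assumption 1.** $\Pr(Z=z)\ge N/n$ for every judge $z$.

**Assumption 2.** $Y=\beta_0+D\tau_0+U$, where $\mathrm E[U\mid Z^{(0)}]=0$, $\mathrm E[U^2\mid Z]\le B$, and $\mathrm{Var}(Z^{(0)})\ge1/B$.

The exogeneity condition is the one under which Wiemann (2023) states his Theorem 1, although his introductory discussion uses $\mathrm E[U\mid Z]=0$. It permits a nonzero direct effect $\gamma(z)\equiv\mathrm E[U\mid Z=z]$. All lower bounds below rely on this possibility. Statements about exact variances use one more condition, which plays the role of homoskedasticity.

**Assumption 3.** (a) $\mathrm E[U^2\mid Z^{(0)}]\le\sigma^2$. (b) $\mathrm E[\gamma(Z)^2\mid Z^{(0)}]\le\omega^2$. (c) $\mathrm{Cov}(U,D\mid Z)$ is a function of $Z^{(0)}$.

Let $\mathcal Q_n(K)$ contain the laws that satisfy Assumptions 1–2 with $K_0\le K$. Let $\mathcal P_n(\mu)$ contain the laws that satisfy Assumptions 1–3 with type distribution $\mu$.

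Instrument values $F_i$ with sample mean $\bar F$ define the estimator $\sum_i(F_i-\bar F)Y_i/\sum_i(F_i-\bar F)D_i$, set to zero if the denominator vanishes. The oracle $\hat\tau^*$ uses $F_i=Z_i^{(0)}$. By Chebyshev's inequality,

$$
\sqrt n(\hat\tau^*-\tau_0)=\frac{n^{-1/2}\sum_i(Z_i^{(0)}-\mathrm EZ^{(0)})U_i}{\mathrm{Var}(Z^{(0)})}+o_p(1).\tag{1}
$$

JIVE (Angrist et al., 1999) uses the mean treatment among the judge's other cases. Appendix A.3 verifies that, for $N\ge8\log n$,

$$
\sqrt n(\hat\tau^{\mathrm{JIVE}}-\tau_0)=\frac{n^{-1/2}\sum_i\big[(Z_i^{(0)}-\mathrm EZ^{(0)})U_i+\gamma(Z_i)V_i\big]}{\mathrm{Var}(Z^{(0)})}+o_p(1).\tag{2}
$$

Under Assumption 3 the two summands in (2) are uncorrelated. The leading terms of (1) and (2) then have variances at most

$$
\Sigma^{\mathrm{or}}(\mu)\equiv\frac{\sigma^2}{\mathrm{Var}(Z^{(0)})},\qquad
\Sigma^{\mathrm{JIVE}}(\mu)\equiv\Sigma^{\mathrm{or}}(\mu)+\frac{\omega^2\,\mathrm E[Z^{(0)}(1-Z^{(0)})]}{\mathrm{Var}(Z^{(0)})^2}.
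$$

The upper bounds use nonlinear leave-one-out instruments. Given $\phi:\{0,\dots,M\}\to\mathbb R$, let $F_i^\phi$ be the average of $\phi(\sum_{j\in\mathcal J}D_j)$ over all sets $\mathcal J$ of $M$ other cases of judge $Z_i$. Set $F_i^\phi=0$ if there is no such set. This average is a hypergeometric expectation and is easy to compute. Denote the resulting estimator by $\hat\tau^\phi$. Holding $M$ fixed across judges makes the mean of the instrument depend on type alone, whatever the caseloads, as long as they exceed $M$.

The *flattened jackknife estimator* $\hat\tau^{\mathrm{flat}}$ chooses $\phi$ from the data. Put $\rho\equiv(K^2/N)^{1/4}$, $r\equiv\rho/K$ and $M\equiv\lfloor N/8\rfloor$.

1. On the first $\lceil\rho n\rceil$ cases, compute the $K$CMeans estimator of Wiemann (2023). This is a minimizer $\hat m$ of $\sum_i(D_i-m(Z_i))^2$ over maps $m$ into $[0,1]$ with at most $K$ values. Let $\mathcal C$ be its set of values.
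2. Flatten the identity around these values: $\psi(x)\equiv\int_0^x\mathbb 1\{\mathrm{dist}(u,\mathcal C)>2r\}\,du$.
3. On the remaining cases, compute $\hat\tau^\phi$ with $\phi(s)=\psi(s/M)$.

## 3 Asymptotic Theory

Instrumental variable estimators need not have moments, so I use the truncated risk

$$
R_n(\hat\tau,\mu,A)\equiv\sup_{P\in\mathcal P_n(\mu)}\mathrm E_P\min\{n(\hat\tau-\tau_0)^2,A^2\}.
$$

Infima over $\hat\tau$ include estimators that know $\mu$. For $S\mid Z^{(0)}\sim\mathrm{Binomial}(M,Z^{(0)})$, define $\mathcal E_M(f)\equiv\mathrm E\,\mathrm{Var}(f(Z^{(0)})\mid S)$ and

$$
\Sigma_M(\mu)\equiv\min_f\frac{\sigma^2\mathrm{Var}(f(Z^{(0)}))+\omega^2M\,\mathcal E_M(f)}{\mathrm{Cov}(f(Z^{(0)}),Z^{(0)})^2}.
$$

Cauchy–Schwarz gives $\Sigma_M\ge\Sigma^{\mathrm{or}}$. Taking $f(\alpha)=\alpha$ and predicting it by $S/M$ gives $\Sigma_M\le\Sigma^{\mathrm{JIVE}}$. Theorem 1 shows that $\Sigma_N$ is the efficiency bound.

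**Theorem 1.** *Let $N\ge n^\lambda$ for some $\lambda>0$. Let $\mu_n$ have variance at least $1/B$ and masses satisfying $n\min_kw_k/(N^3\log n)\to\infty$.*

*(a) $\lim_{A\to\infty}\liminf_n\inf_{\hat\tau}R_n(\hat\tau,\mu_n,A)/\Sigma_N(\mu_n)\ge1$.*

*(b) There is a function $\phi$, depending only on $(\mu_n,N,\sigma,\omega)$, such that $\limsup_nR_n(\hat\tau^\phi,\mu_n,A)/\Sigma_N(\mu_n)\le1$ for every $A$.*

*Proof.* See Appendices A.3 and A.5.

The next two theorems locate the point at which the oracle variance stops being attainable. Neither needs the restriction on masses in Theorem 1.

**Theorem 2.** *If $N\ge8\log n$ and $2\le K=o(\sqrt N)$, then $\sqrt n(\hat\tau^{\mathrm{flat}}-\hat\tau^*)=o_p(1)$ uniformly over $\mathcal Q_n(K)$.*

*Proof.* See Appendix A.3.

**Theorem 3.** *Let $N\to\infty$, $N=o(\sqrt n)$ and $K/\sqrt N\to\kappa\in(0,\infty]$. Fix a $\mathrm{Beta}(a,b)$ distribution with variance $s^2>1/B$. There are distributions $\mu_n$ with at most $K$ support points, converging weakly to it, such that*

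$$
\lim_{A\to\infty}\liminf_n\inf_{\hat\tau}R_n(\hat\tau,\mu_n,A)\ \ge\ \frac{\sigma^2+\vartheta(\kappa)(a+b)\,\omega^2}{s^2},
$$

*where $\vartheta(\kappa)\equiv(\pi^2/\kappa^2)/(e^{\pi^2/\kappa^2}-1)$ and $\vartheta(\infty)\equiv1$.*

*Proof.* See Appendix A.6.

A Beta variable satisfies $\mathrm E[\alpha(1-\alpha)]=(a+b)s^2$. The bound is therefore the limit of $\Sigma^{\mathrm{or}}+\vartheta(\kappa)(\Sigma^{\mathrm{JIVE}}-\Sigma^{\mathrm{or}})$.

**Corollary 1.** *Let $8\log n\le N=o(\sqrt n)$ and $K\ge2$.*

*(a) An estimator with $\sqrt n(\hat\tau-\hat\tau^*)=o_p(1)$ uniformly over $\mathcal Q_n(K)$ exists if and only if $K=o(\sqrt N)$.*

*(b) If $K/\sqrt N\to\infty$, JIVE is asymptotically minimax over $\mathcal P_n(\mu_n)$ for the $\mu_n$ of Theorem 3. The minimax variance is $1+(a+b)\omega^2/\sigma^2$ times the oracle variance.*

*Proof.* See Appendix A.6.

The last theorem shows that the order of the caseload condition in Theorem 2 cannot be improved either.

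**Theorem 4.** *If $1\le N=o(\log n)$, then for every $\delta>0$,*

$$
\liminf_n\ \inf_{\hat\tau}\ \sup_{P\in\mathcal Q_n(2)}P\big(|\hat\tau-\tau_0|\ge n^{-\delta}\big)\ge\tfrac12 .
$$

*This remains true if the types are known to be $1/4$ and $3/4$, the outcome is binary, and expected caseloads differ by at most a factor of two.*

*Proof.* See Appendix A.7.

## 4 An Example with Beta-Distributed Leniency

The factor $\vartheta(\kappa)$ is a lower bound on the share of JIVE's excess variance that no estimator can remove. It rises quickly:

| $\kappa=\lim K/\sqrt N$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\vartheta(\kappa)$ | 0.0005 | 0.23 | 0.55 | 0.82 | 0.95 |

Take $a=b=50$, so that leniency has mean $0.5$ and standard deviation near $0.05$, and let $B$ be large enough to admit this distribution. Take $\sigma=0.5$, as for a binary outcome. Let direct effects be about as dispersed as leniency, $\omega=0.05$. The worst-case variance of JIVE is then twice that of the oracle. With $K=o(\sqrt N)$ types, the flattened jackknife removes the whole difference. With $K\sim5\sqrt N$ types, every estimator has worst-case asymptotic variance at least $1.81$ times that of the oracle.

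## 5 Conclusion

When exclusion holds only on average within leniency types, finite support has first-order value, and this paper measures it. With a binary treatment and no controls, oracle equivalence extends to logarithmic caseloads and to $o(\sqrt N)$ arbitrarily spaced types. Throughout the range $N=o(\sqrt n)$, neither order can be improved.

Several questions remain. I do not determine the best constant in the logarithmic condition or the threshold for $K$ when $N$ is of order $\sqrt n$ or larger. The factor $\vartheta(\kappa)$ is not claimed to be sharp for finite $\kappa$. The estimator in Theorem 1(b) uses the type distribution, and the upper bounds do not cover controls.

## Appendix A: Proofs

Sections A.1–A.3 establish the upper bounds. Section A.4 constructs a family of laws that satisfies the exogeneity condition exactly. Sections A.5 and A.6 place two different priors on this family to prove Theorems 1(a) and 3. Section A.7 proves Theorem 4.

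### A.1 Expansion of $\hat\tau^\phi$

Let $\bar\phi(\alpha)$ and $v(\alpha)$ be the mean and variance of $\phi(S)$ for $S\sim\mathrm{Binomial}(M,\alpha)$. Let $N_z$ be the realized caseload of judge $z$. For $\epsilon\in(0,1)$, let $\mathcal A$ be the event that $M\le(1-\epsilon)(N_z-1)$ for all $z$. Define $\eta_i\equiv F_i^\phi-\bar\phi(Z_i^{(0)})$ and

$$
\Xi_1\equiv\frac1{\sqrt n}\sum_i\big(\bar\phi(Z_i^{(0)})-\mathrm E\bar\phi(Z^{(0)})\big)U_i,\qquad
\Xi_2\equiv\frac1{\sqrt n}\sum_i\gamma(Z_i)\eta_i .
$$

**Lemma 1.** *Let Assumption 2 hold. Suppose $\sup|\phi|=O(1)$, $M\,\mathrm Ev(Z^{(0)})=O(1)$, $\epsilon M\to\infty$ and $\Pr(\mathcal A)\to1$. Suppose $c_\phi\equiv\mathrm{Cov}(\bar\phi(Z^{(0)}),Z^{(0)})$ is bounded away from zero. Then*

$$
\sqrt n(\hat\tau^\phi-\tau_0)=\frac{\Xi_1+\Xi_2}{c_\phi}+o_p(1),\qquad
\mathrm E[\Xi_2^2\mathbb 1_{\mathcal A}]\le M\,\mathrm E[\gamma(Z)^2v(Z^{(0)})].
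$$

*Under Assumption 3(c), also $\mathrm E[\Xi_1\Xi_2\mathbb 1_{\mathcal A}]=O(M\Pr(\mathcal A^c))$.*

*Proof.* Condition on $Z_1,\dots,Z_n$ in $\mathcal A$. Judges are then independent. Fix a judge $z$ of type $\alpha$. Since $D$ is binary,

$$
\phi\Big(\sum_{i\in\mathcal J}D_i\Big)-\bar\phi(\alpha)=\sum_{\emptyset\ne\mathcal J'\subset\mathcal J}c_{|\mathcal J'|}\prod_{i\in\mathcal J'}V_i
$$

for constants $c_j$ with $Mc_1=\bar\phi'(\alpha)$. The products are orthogonal. Let $v_j$ be the total variance of the terms of degree $j$, so that $v(\alpha)=\sum_{j\ge1}v_j$. Averaging over all $M$-subsets of $N'$ cases multiplies $v_j$ by $\binom Mj/\binom{N'}j\le(M/N')^j$. This has three consequences, in which sums run over the cases of judge $z$.

First, $\mathrm E\eta_i^2\le v(\alpha)$.

Second, $N_z^{-1}\sum_iF_i^\phi$ is the average over all $M$-subsets of the judge's cases. Hence $\mathrm E(\sum_i\eta_i)^2\le N_zMv(\alpha)$, which gives the bound on $\Xi_2$.

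Third, let $e_i\equiv U_i-\gamma(z)$. The sum $\sum_ie_i\eta_i$ is a linear combination of products $e_i\prod_{i'\in\mathcal J'}V_{i'}$ with $i\notin\mathcal J'$. Two of them are orthogonal unless they have the same index set $\mathcal J'\cup\{i\}$, and $j+1$ products share an index set when $|\mathcal J'|=j$. By Cauchy–Schwarz and $(j+1)(1-\epsilon)^j\le1/\epsilon$,

$$
\mathrm E\Big(\sum_ie_i\eta_i\Big)^2\le N_zB\sum_j(j+1)(1-\epsilon)^jv_j\le N_zB\,v(\alpha)/\epsilon .
$$

Summing over judges gives $n^{-1}\sum_i\eta_i^2=o_p(1)$ and $n^{-1/2}\sum_ie_i\eta_i=o_p(1)$. Thus $\bar F=\mathrm E\bar\phi(Z^{(0)})+o_p(1)$ and $n^{-1}\sum_i(F_i^\phi-\bar F)D_i=c_\phi+o_p(1)$. Also $n^{-1/2}\sum_i(F_i^\phi-\bar F)U_i=\Xi_1+\Xi_2+o_p(1)$. This proves the expansion.

Within a judge, only the degree-one part $\bar\phi'(\alpha)\sum_iV_i$ of $\sum_i\eta_i$ is correlated with the $U_i$. On $\mathcal A$, the conditional mean of $\Xi_1\Xi_2$ is therefore the sample average of

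$$
\big(\bar\phi(Z^{(0)})-\mathrm E\bar\phi(Z^{(0)})\big)\,\bar\phi'(Z^{(0)})\,\mathrm{Cov}(U,D\mid Z)\,\gamma(Z).
$$

This variable is $O(M)$. It has mean zero by Assumption 3(c) and $\mathrm E[\gamma(Z)\mid Z^{(0)}]=0$. The last claim follows. ∎

### A.2 Properties of $\Sigma_M$

Write $f_k\equiv f(\alpha_k)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. Define

$$
\Pi_l(S)\equiv\Pr(Z^{(0)}=\alpha_l\mid S),\qquad T_{kl}\equiv\mathrm E[\Pi_l(S)\mid Z^{(0)}=\alpha_k],\qquad L\equiv\mathrm{Id}-T .
$$

The matrix $T$ is stochastic and $w_kT_{kl}=\mathrm E[\Pi_k\Pi_l]$. So $T$ is self-adjoint with spectrum in $[0,1]$, and

$$
\mathcal E_M(f)=\langle f,Lf\rangle=\tfrac12\sum_{k,l}w_kT_{kl}(f_k-f_l)^2 .
$$

By Cauchy–Schwarz, the minimum defining $\Sigma_M$ is attained at the solution of

$$
\sigma^2f+\omega^2MLf=\tilde\alpha .\tag{3}
$$

This solution has mean zero and satisfies

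$$
1/\Sigma_M=\langle f,\tilde\alpha\rangle=\sigma^2\|f\|^2+\omega^2M\mathcal E_M(f).\tag{4}
$$

At a maximum of $f$ we have $Lf\ge0$, and at a minimum $Lf\le0$. So (3) gives $\max_k|f_k|\le\sigma^{-2}$. Then (3) and (4) give $\max_k|(Lf)_k|\lesssim1/M$ and $\mathcal E_M(f)\lesssim1/M$.

**Lemma 2.** *If $M'\to\infty$ and $M'\le M\le M'+O(M'^{2/3})$, then $\Sigma_M(\mu)/\Sigma_{M'}(\mu)\to1$ uniformly over $\mu$ with variance at least $1/B$.*

*Proof.* Both quantities are bounded away from zero and infinity. By the bounds just derived, it suffices to show that, for uniformly bounded $f$,

$$
\mathcal E_M(f)\le\mathcal E_{M'}(f)\le(1+o(1))\,\mathcal E_M(f)+o(1/M).
$$

The first inequality holds because $M$ draws contain $M'$ draws and their sum is sufficient.

For the second, let $b_M(\cdot\,;\alpha)$ be the binomial mass function and let $\iota(s)\equiv\lfloor sM/M'+1/2\rfloor$, which is injective. I claim that, uniformly in $\alpha$,

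$$
b_{M'}(s;\alpha)\le(1+o(1))\,b_M(\iota(s);\alpha)
$$

outside a set of $s$ with $b_{M'}(\cdot\,;\alpha)$-probability $o(1/M)$. Evaluating the best predictor for $M$ draws at $\iota(s)$ then proves the second inequality.

Suppose $M\alpha\le M^{1/4}$. By Chernoff's bound we may take $s\le2M^{1/4}$. Then $\iota(s)=s$ for large $M$, and the ratio of the two masses is at most $(1-\alpha)^{-(M-M')}=1+o(1)$. The case $M(1-\alpha)\le M^{1/4}$ is symmetric.

Otherwise $\varsigma^2\equiv M'\alpha(1-\alpha)\ge M^{1/4}/3$. By Bernstein's inequality we may take $t\equiv(s-M'\alpha)/\varsigma$ to satisfy $|t|\le\log M$. Stirling's formula gives $b_{M'}(s;\alpha)=(1+o(1))(2\pi\varsigma^2)^{-1/2}e^{-t^2/2}$, because $(1+|t|^3)/\varsigma\to0$. The same formula applies to $b_M(\iota(s);\alpha)$, with variance $(1+o(1))\varsigma^2$ and standardized argument $t+O(M^{-1/8})$. The ratio tends to one. ∎

### A.3 Upper Bounds

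There are at most $n/N$ judges. If $N\ge8\log n$, Chernoff's bound shows that all caseloads exceed $N/3$ with probability tending to one. This also holds in a subsample of size $(1-o(1))n$. So $\Pr(\mathcal A)\to1$ for $M=\lfloor N/8\rfloor$ and $\epsilon=1/2$.

*Proof of (2).* Take these $M$ and $\epsilon$, and $\phi(s)=s/M$. On $\mathcal A$, $F_i^\phi$ is the leave-one-out mean, and $\sum_i\eta_i=\sum_iV_i$ within each judge. Apply Lemma 1. ∎

*Proof of Theorem 1(b).* Take $M=\lfloor N-3N^{2/3}\rfloor$ and $\epsilon=N^{-1/3}$. The event $\mathcal A$ holds if all caseloads are at least $N-N^{2/3}$, so $\Pr(\mathcal A^c)\le n\exp(-N^{1/3}/2)$.

Let $f$ solve (3), and set $\phi(S)=\mathrm E[f(Z^{(0)})\mid S]$. Then $\bar\phi=Tf=f+O(1/M)$ on the support of $\mu_n$, so $c_\phi=1/\Sigma_M+o(1)$. Moreover,

$$
\mathrm Ev(Z^{(0)})=\langle f,(T-T^2)f\rangle\le\mathcal E_M(f).
$$

Lemma 1, Assumption 3 and (4) give

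$$
\mathrm E[(\Xi_1+\Xi_2)^2\mathbb 1_{\mathcal A}]\le\sigma^2\|f\|^2+\omega^2M\mathcal E_M(f)+o(1)=1/\Sigma_M+o(1).
$$

The truncated loss is bounded and Lipschitz, so the risk is at most $\Sigma_M+o(1)$. Lemma 2 completes the proof. ∎

*Proof of Theorem 2.* Note that $\rho\to0$, $Nr^2=\rho^{-2}$ and $\rho N\to\infty$. Let $\hat p_z$ and $\bar D_z$ be the judges' shares and mean treatments in the pilot sample. Because $m_0$ is feasible in step 1, the triangle inequality gives

$$
\mathrm E\sum_z\hat p_z(\hat m(z)-m_0(z))^2\le4\,\mathrm E\sum_z\hat p_z(\bar D_z-m_0(z))^2\le\frac1{\rho N}.
$$

Also $\mathrm E\sum_z|\hat p_z-\Pr(Z=z)|\le(\rho N)^{-1/2}$. By Markov's inequality,

$$
\mathrm E\,\mu\{\alpha:\mathrm{dist}(\alpha,\mathcal C)>r\}\le\rho+(\rho N)^{-1/2}\to0 .
$$

Since $\psi$ is 1-Lipschitz, $Mv(\alpha)\le1/4$ for all $\alpha$. If $\mathrm{dist}(\alpha,\mathcal C)\le r$, then $\psi$ is constant within distance $r$ of $\alpha$, so

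$$
Mv(\alpha)\le M\,\mathrm E(S/M-\alpha)^4/r^2\le1/(Mr^2)\to0 .
$$

Hence $M\int v\,d\mu=o_p(1)$. Finally, $|\psi(x)-x|\le4Kr=4\rho$, and so $|\bar\phi(\alpha)-\alpha|\le4\rho$.

Apply Lemma 1 to the remaining cases, conditionally on the pilot. Then $\Xi_2=o_p(1)$ and $c_\phi=\mathrm{Var}(Z^{(0)})+O(\rho)$. The difference between $\Xi_1$ and the numerator of (1) has second moment $O(\rho)$. ∎

### A.4 A Least Favorable Family

In Sections A.4–A.6, $N\to\infty$ and $N=o(\sqrt n)$. Rescale the outcome so that $\sigma=1$ and $\omega<1$. Let the number of judges $G$ be the largest even integer with $n/G\ge N+N^{2/3}$. Then $n/G=N+N^{2/3}+o(1)$.

Give judge $z$ a label $x_z\in[-\omega,\omega]$ and a type $k_z$, and write $\mathbf k\equiv(k_z)_z$. For $y\in\{-1,1\}$, let

$$
H_k(y)\equiv\sum_{z:\,k_z=k}(1+x_zy).
$$

Define a law for $(Z,y,D)$ by

$$
P_{\mathbf k,\theta}(z,y,d)\equiv w_k\,\frac{1+\theta\tilde\alpha_ky}2\cdot\frac{1+x_zy}{H_k(y)}\cdot\alpha_k^d(1-\alpha_k)^{1-d},\qquad k=k_z,\tag{5}
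$$

and set $Y\equiv(1-N^{-1/3})y$.

**Lemma 3.** *Suppose $\mu$ has variance at least $1/B$, $\theta=O(n^{-1/2})$, and $H_k(y)=Gw_k(1+O(1/N))$ uniformly in $k$ and $y$. Then, for large $n$, $P_{\mathbf k,\theta}\in\mathcal P_n(\mu)$ with $\tau_0=(1-N^{-1/3})\theta$.*

*Proof.* Summing (5) over the judges of type $k$ shows that this type has mass $w_k$ and that $\mathrm E[y\mid Z^{(0)}=\alpha_k]=\theta\tilde\alpha_k$. So $U\equiv(1-N^{-1/3})(y-\theta(D-\mathrm ED))$ has mean zero given $Z^{(0)}$. It also satisfies $|U|\le1$.

The marginal probability of $(z,y)$ is $(1+O(1/N))(1+x_zy)/(2G)$. This gives Assumption 1 and $|\gamma(z)|\le(1-N^{-1/3})(\omega+O(1/N))\le\omega$. Finally, $y$ and $D$ are independent given $Z$, so $\mathrm{Cov}(U,D\mid Z)=-\tau_0Z^{(0)}(1-Z^{(0)})$. ∎

Let $Q_\theta$ be the law of some data after averaging over a prior on $\mathbf k$. Call $(Q_\theta)$ *valid* if the following holds outside an event of probability $o(1)$, uniformly in $\theta$: Lemma 3 applies, and a randomized rule that does not depend on $(\mathbf k,\theta)$ turns the data into $n$ draws from $P_{\mathbf k,\theta}$. For example, a sample of Poisson size with mean $\tilde n\equiv n+n^{2/3}$ contains $n$ draws with probability tending to one.

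**Lemma 4.** *Let $(Q_\theta)$ be valid. Suppose that either (i) its Fisher information is at most $n\mathcal I$ on $[0,A/\sqrt n]$, or (ii) $\chi^2(Q_{\theta_{j+1}}\|Q_{\theta_j})\le n\mathcal I(\theta_{j+1}-\theta_j)^2$ along a grid from $0$ to $A/\sqrt n$. Then*

$$
\inf_{\hat\tau}R_n(\hat\tau,\mu,A)\ge(\sqrt{\mathcal I}+2/A)^{-2}-o(1).
$$

*Proof.* Rescale $\hat\tau$ and clip it to $[0,A/\sqrt n]$. This gives an estimator $\hat\theta$ with $n\,\mathrm E_\theta(\hat\theta-\theta)^2\le\varrho$ for all $\theta$ considered, where $\varrho=R_n(\hat\tau,\mu,A)+o(1)$. Its mean increases by at least $(A-2\sqrt\varrho)/\sqrt n$ between the endpoints. By Cauchy–Schwarz, the derivative of its mean in case (i), or each difference quotient in case (ii), is at most $\sqrt{\varrho\mathcal I}$. Thus $A-2\sqrt\varrho\le A\sqrt{\varrho\mathcal I}$. ∎

I also use standard identities for independent Poisson counts $n_j$ with means $\nu_j$. Let $\Lambda(u)$ be the likelihood ratio of the means $\nu_j(1+u_j)$ to the means $\nu_j$. Put $I(u)\equiv\sum_ju_j(n_j-\nu_j)$ and $(u,u')\equiv\sum_j\nu_ju_ju'_j$. Then

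$$
\mathrm E\Lambda(u)\Lambda(u')=e^{(u,u')},\qquad \mathrm E\Lambda(u)I(u')=\mathrm EI(u)I(u')=(u,u').\tag{6}
$$

### A.5 Proof of Theorem 1(a)

The proof bounds the Fisher information of a mixture. It subtracts from the score for known types a variable that has mean zero given the data.

*Step 1: The experiment.* Let $\underline w\equiv\min_kw_k$, so that $G\underline w/(N^2\log n)\to\infty$. Give half the judges the label $\omega$ and half the label $-\omega$. Draw the types independently from $\mu_n$. Then $\mathrm EH_k(y)=Gw_k$.

Let $\mathcal G$ be the event that $|H_k(y)/(Gw_k)-1|\le1/(2N)$ for all $k$ and $y$. By Bernstein's inequality, $\Pr(\mathcal G^c)$ vanishes faster than any power of $n$. Let $\tilde H_k(y)$ be $H_k(y)$ clipped to $[Gw_k(1-1/N),Gw_k(1+1/N)]$. On $\mathcal G$ the clipping is inactive, even after one judge changes type.

Put $M\equiv\lceil N+4N^{2/3}\rceil$. Given $\mathbf k$, the data are independent variables $S_z\sim\mathrm{Binomial}(M,\alpha_{k_z})$ and Poisson counts $n_{zy}$ with means

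$$
\nu_{zy}\equiv\frac{\tilde n}{2G}(1+x_zy)(1+\theta\tilde\alpha_{k_z}y)\frac{Gw_{k_z}}{\tilde H_{k_z}(y)}.
$$

All caseloads are at most $M$ with probability tending to one. Randomly ordering $S_z$ ones and $M-S_z$ zeros then supplies the treatments of judge $z$. The mixture is therefore valid for $\theta\in[0,A/\sqrt n]$.

Given $\mathbf k$, the score for $\theta$ is $I(t)$, where $t_{zy}=\tilde\alpha_{k_z}y+O(n^{-1/2})$. The score of the mixture is $\mathrm E[I(t)\mid\text{data}]$.

*Step 2: A variable with conditional mean zero.* Let $f$ solve (3), and write $\mathcal E\equiv\mathcal E_M(f)\lesssim1/N$. Let $u^{zl}$ be the relative change in $\nu$ when judge $z$ is moved to type $l$. Define

$$
q_{zl}\equiv x_z\,\Pi_l(S_z)\,(f_{k_z}-f_l),\qquad W\equiv\frac M2\sum_{z,l}q_{zl}\big(1+\Lambda(u^{zl})\big).
$$

Condition on the data and on all types but $k_z$. The posterior probability of $k_z=k$ is proportional to $\Pi_k(S_z)\ell_k$, where $\ell_k$ is the likelihood of the counts when $k_z=k$. The conditional mean of the terms of $W$ indexed by $z$ is thus proportional to

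$$
\sum_{k,l}\Pi_k\Pi_l(f_k-f_l)(\ell_k+\ell_l)=0 .
$$

Hence $\mathrm E[W\mid\text{data}]=0$. By Jensen's inequality, the Fisher information is at most $\mathrm E(I(t)-W)^2$.

Write $W=W_0+I(\bar u)+W_2$, where

$$
W_0\equiv M\sum_{z,l}q_{zl},\qquad \bar u\equiv\frac M2\sum_{z,l}q_{zl}u^{zl},\qquad W_2\equiv\frac M2\sum_{z,l}q_{zl}\big(\Lambda(u^{zl})-1-I(u^{zl})\big).
$$

Applying (6) conditionally on the types and the $S_z$ gives

$$
\mathrm E(I(t)-W)^2=\mathrm EW_0^2+\mathrm E(t-\bar u,\,t-\bar u)+\mathrm EW_2^2.\tag{7}
$$

The variables $\sum_lq_{zl}=x_z(f_{k_z}-\mathrm E[f_{k_z}\mid S_z])$ are independent and centered. Therefore

$$
\mathrm EW_0^2=GM^2\omega^2\mathcal E=n\,\omega^2M\mathcal E+o(n).\tag{8}
$$

*Step 3: Moment bounds.* Define

$$
\bar q_z\equiv\sum_l|q_{zl}|,\qquad c_{zk}\equiv\sum_l|q_{zl}|\big(\mathbb 1\{k_z=k\}+\mathbb 1\{l=k\}\big),\qquad \bar c_k\equiv\frac1{Gw_k}\sum_zc_{zk},
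$$

$$
X_k(y)\equiv\frac1{Gw_k}\sum_{z,l}q_{zl}(1+x_zy)\big(\mathbb 1\{k_z=k\}-\mathbb 1\{l=k\}\big).
$$

Jensen's inequality gives $\mathrm E\bar q_z^2\le2\mathcal E$. Since $\sum_kc_{zk}=2\bar q_z$, it follows that $\sum_k\mathrm Ec_{zk}^2\le8\mathcal E$. The symmetry $w_kT_{kl}=w_lT_{lk}$ gives $\mathrm E\bar c_k\le2\sum_lT_{kl}|f_k-f_l|$, so $\sum_kw_k(\mathrm E\bar c_k)^2\le8\mathcal E$. Independence across judges now yields

$$
\sum_kw_k\,\mathrm E\bar c_k^2\lesssim\frac1N,\qquad \sum_kw_k\mathrm{Var}(X_k(y))\lesssim\frac1{NG\underline w}.\tag{9}
$$

The same symmetry and $\sum_zx_z(1+x_zy)=G\omega^2y$ give $\mathrm EX_k(y)=2\omega^2y(Lf)_k$. By (3),

$$
\tfrac M2\,\mathrm EX_k(y)=y(\tilde\alpha_k-f_k).\tag{10}
$$

*Step 4: The linear term.* Consider a judge $z'$ of type $k$. On $\mathcal G$, for $z\ne z'$,

$$
u^{zl}_{z'y}=(1+O(1/N))\,\frac{1+x_zy}{Gw_k}\big(\mathbb 1\{k_z=k\}-\mathbb 1\{l=k\}\big).
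$$

For $z=z'$, both sides are $O(1/N)$. Hence $\bar u_{z'y}=\frac M2X_k(y)+O(\bar c_k+\bar q_{z'})$. By (10),

$$
t_{z'y}-\bar u_{z'y}=yf_k-\tfrac M2\big(X_k(y)-\mathrm EX_k(y)\big)+O(\bar c_k+\bar q_{z'}+n^{-1/2}).
$$

On $\mathcal G$, the means $\nu_{zy}$ sum to $\tilde nw_k$ within type $k$, and each is $O(N)$. By (9), the terms after $yf_k$ have expected squared $\nu$-norm $O(nN/(G\underline w)+n/N)=o(n)$. Off $\mathcal G$, all quantities are bounded by a power of $n$. Thus

$$
\mathrm E(t-\bar u,\,t-\bar u)=n\|f\|^2+o(n).\tag{11}
$$

*Step 5: The remainder.* The following bounds hold for every $\mathbf k$. Moving judge $z$ to type $l$ changes her own means by a relative amount $O(1/N)$. It changes those of another judge of type $k$ by $O(1/(Gw_k))$, and only if $k\in\{k_z,l\}$. The latter change at outcome $y$ also requires $H_k(y)\le2Gw_k$, since otherwise the clipping absorbs it. In that case the affected means sum to $O(nw_k)$.

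Consequently $|(u^{zl},u^{zl'})|\lesssim1/N$, and for $z\ne z'$,

$$
|(u^{zl},u^{z'l'})|\lesssim\sum_{k\in\{k_z,l\}\cap\{k_{z'},l'\}}\frac N{Gw_k}=o(1).
$$

By (6), the conditional covariance of $\Lambda(u)-1-I(u)$ and $\Lambda(u')-1-I(u')$ is $e^{(u,u')}-1-(u,u')$. This lies between $0$ and $(u,u')^2$ when $|(u,u')|\le1$. Using (9),

$$
\mathrm EW_2^2\lesssim M^2\Big(\frac1{N^2}\sum_z\mathrm E\bar q_z^2+N^2\sum_k\mathrm E\bar c_k^2\Big)\lesssim\frac GN+\frac{N^3}{\underline w}=o(n).\tag{12}
$$

Combining (7), (8), (11) and (12) with (4), the Fisher information is at most $n(1/\Sigma_M+o(1))$, uniformly in $\theta$. Lemmas 2 and 4 complete the proof. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

Suppose first that $\kappa<\infty$, and put $\xi\equiv\pi^2/\kappa^2$. The prior hides a change in $\theta$ by moving a few judges with positive direct effects up one type and a few with negative direct effects down one type.

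*Step 1: The type distribution.* Let $p$ and $P_{a,b}$ be the Beta density and distribution function, and write $\tilde\alpha\equiv\alpha-a/(a+b)$ inside integrals. Put $\alpha_k\equiv\sin^2(\pi k/(2K))$. For $0\le k<K$, let

$$
G_k\equiv2\big\lfloor GP_{a,b}(\alpha_{k+1})/2\big\rfloor-2\big\lfloor GP_{a,b}(\alpha_k)/2\big\rfloor,\qquad w_k\equiv G_k/G,
$$

and drop empty types. The resulting $\mu_n$ converges weakly to the Beta distribution. Note that $K=o(\sqrt G)$, because $N=o(\sqrt n)$. With $\Delta_k\equiv\alpha_{k+1}-\alpha_k$, uniformly on compact subsets of $(0,1)$,

$$
w_k=(1+o(1))\,p(\alpha_k)\Delta_k,\qquad N\Delta_k^2=(\xi+o(1))\,\alpha_k(1-\alpha_k).\tag{13}
$$

*Step 2: The prior.* Fix a continuously differentiable $J\ge0$ with compact support in $(0,1)$. Fix $\delta>0$ such that $A/\delta$ is an integer. For the link between types $k$ and $k+1$, define

$$
d_k\equiv\frac{\delta\,G\,J(\alpha_{k+1})}{2\omega\sqrt n}.
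$$

Start with $G_k$ judges of type $k$. For each link with $d_k>0$, reserve in each of its two types two auxiliary pools of $\lfloor\sqrt G\rfloor$ judges, with labels $\pm\omega(d_k-\lfloor d_k\rfloor)$. Split the remaining judges of every type equally into two main pools with labels $\pm\omega$. Initially $H_k(y)=Gw_k$ and $\theta=0$.

Now perform $A/\delta$ rounds. Each round increases $\theta$ by $\delta/\sqrt n$ and makes the following exchanges on every link with $d_k>0$:

- It moves $\lfloor d_k\rfloor$ judges from the positive main pool of type $k$ to type $k+1$, and as many from the negative main pool of type $k+1$ to type $k$.
- It does the same with one judge from each of the two corresponding auxiliary pools.

Judges are selected uniformly among those in the pool who have not yet moved, independently across pools. A round changes $H_k(y)$ by the nonrandom amount

$$
-2\omega y(d_k-d_{k-1})=-\frac{\delta y}{\sqrt n}\,Gw_k\Big(\frac{J'(\alpha_k)}{p(\alpha_k)}+o(1)\Big).\tag{14}
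$$

So Lemma 3 applies after every round. Each round moves $O(\sqrt G)$ judges, and the main pools in use keep size $(1+o(1))Gw_k/2$. Let $Q_j$ be the law of a Poisson sample of mean size $\tilde n$ from (5) after $j$ rounds, averaged over the selections. This family is valid.

*Step 3: The divergence of one round.* By joint convexity of $\chi^2$, it suffices to bound $\chi^2(Q_{j+1}\|Q_j)$ conditionally on the first $j$ rounds. Let $\mathcal M$ and $\mathcal M'$ be independent copies of the next set of movers. Let $u$ and $u'$ be the relative changes they cause in the Poisson means of the cells $(z,y,d)$. By (6), the conditional divergence is $\mathrm Ee^{(u,u')}-1$.

Let $\nu_{zy}$ be the current mean count of $(z,y)$, and let $r_{zy}$ and $r'_{zy}$ be the factors by which it changes. Summing over $d$ gives

$$
(u,u')=\sum_{z,y}\nu_{zy}(r_{zy}-1)(r'_{zy}-1)+\sum_{z\in\mathcal M\cap\mathcal M'}\chi_z^2\sum_y\nu_{zy}r_{zy}r'_{zy},\tag{15}
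$$

where $\chi_z^2$ is the divergence of the judge's new Bernoulli treatment law from her old one.

For a judge of type $k$ who does not move, (5) and (14) give

$$
r_{zy}-1=\frac{\delta y}{\sqrt n}\Big(\tilde\alpha_k+\frac{J'(\alpha_k)}{p(\alpha_k)}+o(1)\Big).
$$

For a mover, $r_{zy}-1=O(n^{-1/2})$, and the movers' means sum to $o(n)$. By Cauchy–Schwarz, the first sum in (15) is at most $\delta^2\int(\tilde\alpha+J'/p)^2p+o(1)$. By (13), the second is at most $(\xi+o(1))|\mathcal M\cap\mathcal M'|$.

If $d$ judges are drawn from a pool of size $m$, the overlap of two independent draws is hypergeometric. Its moment generating function is at most that of $\mathrm{Binomial}(d,d/m)$ (Hoeffding, 1963, Theorem 4), and so at most $\exp((e^\xi-1)d^2/m)$ at $\xi$. The auxiliary pools contribute $O(K/\sqrt G)=o(1)$ to $\sum d^2/m$. By (13), the main pools contribute at most

$$
(1+o(1))\sum_k\frac{4d_k^2}{Gw_k}\ \longrightarrow\ \frac{\delta^2}{\omega^2\xi}\int\frac{J^2}{p\,\alpha(1-\alpha)}.
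$$

Therefore $\chi^2(Q_{j+1}\|Q_j)\le e^{\delta^2\mathcal I(J)}-1+o(1)$, where

$$
\mathcal I(J)\equiv\int\Big(\tilde\alpha+\frac{J'}p\Big)^2p+\frac1{\omega^2\vartheta(\kappa)}\int\frac{J^2}{p\,\alpha(1-\alpha)}.
$$

Apply Lemma 4(ii), and let $n\to\infty$ and then $\delta\to0$. This gives

$$
\liminf_n\inf_{\hat\tau}R_n(\hat\tau,\mu_n,A)\ge\big(\sqrt{\mathcal I(J)}+2/A\big)^{-2}.\tag{16}
$$

*Step 4: The choice of $J$.* The function $J_0\equiv\alpha(1-\alpha)p/(a+b)$ satisfies $J_0'=-\tilde\alpha p$. For $c\in(0,1)$,

$$
\mathcal I(cJ_0)=s^2\Big((1-c)^2+\frac{c^2}{\omega^2\vartheta(\kappa)(a+b)}\Big).
$$

The minimum over $c$ is $s^2/(1+\omega^2\vartheta(\kappa)(a+b))$.

To obtain compact support, multiply $cJ_0$ by a smooth cutoff that vanishes within $\varepsilon$ of the endpoints, equals one beyond distance $2\varepsilon$, and has derivative $O(1/\varepsilon)$. This changes $J'/p$ by a bounded amount on a set whose probability vanishes with $\varepsilon$, and it does not increase the second integral. So (16) holds with $\mathcal I(J)$ replaced by the minimum above. Letting $A\to\infty$ and undoing the normalization $\sigma=1$ proves the theorem for finite $\kappa$.

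If $\kappa=\infty$, this bound holds with $\lfloor j\sqrt N\rfloor\le K$ types for every pair of integers $j$ and $A$. Letting $j$ grow sufficiently slowly with $n$ gives the bound with $\vartheta=1$. ∎

*Proof of Corollary 1.* Theorem 2 gives sufficiency in (a). If $K$ is not $o(\sqrt N)$, pass to a subsequence with $K/\sqrt N\to\kappa>0$. Apply Theorem 3 with $a=b=1$, which has $s^2=1/12>1/B$. Since $\mathcal P_n(\mu_n)\subset\mathcal Q_n(K)$, equation (1) shows that an oracle-equivalent estimator would have risk at most $\sigma^2/s^2+o(1)$ for every $A$. This contradicts $\vartheta(\kappa)>0$.

For (b), equation (2) bounds the risk of JIVE by $\Sigma^{\mathrm{JIVE}}(\mu_n)+o(1)$, which converges to the lower bound. ∎

### A.7 Proof of Theorem 4

Let $\zeta\equiv(\log n)/N\to\infty$ and $\ell\equiv\lceil5\log n/\log\zeta\rceil=o(\log n)$. For large $n$,

$$
\Pr(\mathrm{Poisson}(8N)\ge\ell)\le(8eN/\ell)^\ell\le\zeta^{-\ell/2}\le n^{-2}.\tag{17}
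$$

*Step 1: Moment matching.* For $0\le i<\ell$, put $\lambda_i\equiv4N(1+i/\ell)$. Let $(\lambda,\varsigma)$ equal $(\lambda_i,(-1)^i)$ with probability proportional to $\binom{\ell-1}ie^{\lambda_i}\lambda_i^{-2}$. A finite difference of order $\ell-1$ annihilates polynomials of lower degree, so

$$
\mathrm E[\varsigma e^{-\lambda}\lambda^j]=0\qquad\text{for }2\le j\le\ell.\tag{18}
$$

For $j=1$, the Beta integral gives

$$
\sum_i(-1)^i\binom{\ell-1}i\frac{\ell}{\ell+i}=\ell\int_0^1x^{\ell-1}(1-x)^{\ell-1}dx=\binom{2\ell-1}{\ell}^{-1}\ge4^{-\ell}.
$$

The normalizing constant is at most $2^\ell e^{8N}(4N)^{-2}$. Hence $\mathrm E[\varsigma e^{-\lambda}\lambda]\ge8^{-\ell}e^{-8N}=n^{-o(1)}$.

Now write $\lambda=\sum_jje^{-\lambda}\lambda^j/j!$. Equations (17) and (18) give $\mathrm E[\varsigma\lambda]=\mathrm E[\varsigma e^{-\lambda}\lambda]+O(N/n^2)$. It follows that $\Delta\equiv\mathrm E[\varsigma\lambda]/\mathrm E\lambda\ge n^{-o(1)}$.

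*Step 2: Two priors.* Take $G\equiv\lfloor n/(2N)\rfloor$ judges. Each independently draws $(\lambda,\varsigma)$ and an independent uniform sign $t$, and has leniency $\alpha\equiv1/2+t/4$. Cases are assigned to judges with probabilities proportional to $\lambda$. Under hypothesis $h\in\{-1,1\}$, a judge's cases have law

$$
\Pr(D=d,Y=y)=\tfrac12\alpha^d(1-\alpha)^{1-d}+\tfrac1{16}h\varsigma ty,\qquad y\in\{-1,1\}.
$$

The sum of the $\lambda$ over judges lies in $[2n-4N,4n]$, so Assumption 1 holds.

With probability tending to one, both types have mass near $1/2$. The two type means of $Y$ then define $(\beta_0,\tau_0)$ with $\mathrm E[U\mid Z^{(0)}]=0$. Moreover $|\tau_0|\le1$, $|U|\le2$ and $\mathrm{Var}(Z^{(0)})\ge1/20$. So the law is in $\mathcal Q_n(2)$. A judge's mean outcome is $h\varsigma t/4$, which gives $\tau_0=h\Delta+O_p(G^{-1/2})$. In particular, $h\tau_0>n^{-\delta}$ with probability tending to one.

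*Step 3: Indistinguishability.* Give the statistician a $\mathrm{Poisson}(\lambda)$ number of cases from each judge. With probability tending to one there are at least $n$ cases in total, and a random subset of $n$ of them has the required law.

Consider the probability that a judge produces a given sequence of $j$ cases. Since $(h\varsigma)^2=1$, it has the form

$$
\mathrm E\Big[\frac{e^{-\lambda}\lambda^j}{j!}\,(C_t+h\varsigma C'_t)\Big],
$$

where $C_t$ and $C_t'$ depend only on $t$ and the sequence. The part that depends on $h$ is proportional to $\mathrm E[\varsigma e^{-\lambda}\lambda^j]\,\mathrm EC'_t$. It vanishes for $j=0$ because $C'_t=0$. It vanishes for $j=1$ because $C'_t=ty/16$ has mean zero. It vanishes for $2\le j\le\ell$ by (18).

By (17), the total variation distance between the two mixtures is at most $Gn^{-2}\to0$. An estimator whose error is below $n^{-\delta}$ recovers $h$ from its sign, outside an event of vanishing probability. Averaged over the two hypotheses, this can happen with probability at most $1/2+o(1)$. ∎
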